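# Sharp Thresholds for Quadratic Softmax Approximation in a Planted Ranking Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The RG² and RG× losses of Pu et al. (2025) are quadratic approximations of the Softmax (**SM**) loss at zero. We determine how large the logits can become before these approximations fail in a planted model. There are $N$ contexts and $N$ items with random unit embeddings of dimension $K$, where $\log^4N\le K=N^{o(1)}$. Clicks follow a softmax whose logits have standard deviation $\beta=b\sqrt{\log N}$, with $0<b<\sqrt2$. We minimize the population risk over rank-$K$ factorizations with item biases, and evaluate NDCG@$k$ for $k=N^{o(1)}$. SM always ranks optimally. For RG² and RG×, NDCG@$k$ tends to 1 if $b<2-\sqrt2$ and to 0 if $b>2-\sqrt2$.

We also analyze the weighted RG² loss derived from sampled softmax with $n\ge\log^2N$ negatives. For $n=N^{\nu+o(1)}$ with $\nu\le1$, the threshold for recovering the logits is $b=\sqrt{2+2\nu}-\sqrt{2\nu}$. Above it, the scores collapse to item popularity, whatever the weight decay. Ranking has a second threshold. For $b>2-\sqrt2$, unregularized minimizers are asymptotically optimal when $n\ll\beta\sqrt K$. When $n\gg\beta\sqrt K$, they lose asymptotically at least half of the NDCG@$k$, except possibly on the recovery threshold itself.

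## 1 Introduction

Large-scale ranking systems represent contexts and items by low-dimensional vectors and score each pair by an inner product. The SM loss is a natural training objective, but its normalizer involves every item. Squared losses avoid this cost and can be minimized by Alternating Least Squares (**ALS**).

Pu et al. (2025) connect the two approaches. Expanding SM at zero gives their RG² and RG× losses. Expanding Sampled Softmax (**SSM**) gives a weighted squared loss whose weight is set by the number of negatives. They establish Bayes-consistency with DCG for the unweighted losses and report accuracy close to that of SM with matrix factorization (**MF**).

Two questions remain. *First*, a Taylor expansion is justified for small logits, whereas a model that singles out a few items among many needs large ones. Bayes-consistency does not resolve this, because it ignores the rank constraint. *Second*, the link between negatives and weights does not say which weight to use.

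We answer both questions in a random model that SM and SSM fit exactly. We work with the population risk, so every failure is caused by the quadratic approximation. With $\beta=b\sqrt{\log N}$ denoting the standard deviation of the logits, the answers depend on the exponent

$$m=\frac12\Big(\frac1b-\frac b2\Big)^2 .$$

When $m<1$, a fraction $N^{-m+o(1)}$ of the contexts put almost all their click probability on one item. These rare contexts determine what is learned about all the others.

**Table 1.** Unregularized minimizers of RG² with $n$ negatives, for MF with item biases under Assumption 1. The unweighted loss is $n=\infty$.

| Logit scale | Negatives | Logits recovered | NDCG@$k$ |
|---|---|---|---|
| $b<2-\sqrt2$ | any | yes | $\to1$ |
| $2-\sqrt2<b<\sqrt2$ | $n\ll\beta\sqrt K$ | yes | $\to1$ |
| $2-\sqrt2<b<\sqrt2$ | $\beta\sqrt K\ll n=N^{o(1)}$ | yes | $\to0$ |
| $2-\sqrt2<b<\sqrt2$ | $n=N^{\nu+o(1)}$, $0<\nu<m$ | yes | $\le\frac12+o(1)$ |
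| $2-\sqrt2<b<\sqrt2$ | $\nu>m$, including $n=\infty$ | no | $\to0$ |

Within this model, our contributions are the following.

- We prove that the RG losses recover the SM solution far outside the range of the Taylor expansion, for logits of order $\sqrt{\log N}$.
- We prove a matching impossibility result, including the constant. It covers every weight decay, and every local minimizer when the weight decay is positive.
- We locate a ranking threshold at $n\asymp\beta\sqrt K$. Using fewer negatives than this extends optimal ranking from $b<2-\sqrt2$ to every $b<\sqrt2$.

Section 2 reviews related work, Section 3 defines the model, Section 4 states the results, and Section 5 concludes. Appendix A contains the proofs.

## 2 Related Works

### 2.1 Consistency and Quadratic Surrogates

Cossock and Zhang (2006) and Ravikumar et al. (2011) study consistency for DCG and NDCG with unrestricted scores. Long and Servedio (2013) show that restricting the hypothesis class can change which losses are consistent.

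Pu et al. (2026) quantify the bias of RG by a cubic Taylor remainder, which is informative for small logits. De Brébisson and Vincent (2016) observe that losses depending only on the target score and the first two score moments fall behind SM when there are many classes. Ayoub et al. (2025) examine whether weighting improves MF.

The closest analysis of low-rank minimizers is by Karkada et al. (2025). They solve a Taylor approximation of word2vec when its weight matrix has rank one, and leave general weights open. For finite $n$, our weights depend on the data and do not have rank one.

### 2.2 Random Softmax Matrices

Log-linear models with isotropic embeddings appear in Arora et al. (2016). The scale $\sqrt{\log N}$ and the freezing point $b=\sqrt2$ come from the random energy model of Derrida (1981), which Giorlandino and Goldt (2025) apply to attention.

Hayase et al. (2025) linearize random softmax matrices at constant $\beta$, and argue heuristically that linearization fails at order $\sqrt{\log N}$. They study the bulk spectrum with $K$ proportional to $N$. We obtain exact constants for low-rank learning with $K=N^{o(1)}$.

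Two known principles guide our unweighted case. Least squares can recover a linear predictor through a nonlinear link (Brillinger, 1982). Exceptionally large entries can capture the leading eigenvectors of a random matrix (Soshnikov, 2004; Auffinger et al., 2009). We also use the orthogonal-polynomial decomposition of kernel matrices, as in Cheng and Singer (2013). To our knowledge, the thresholds in Table 1 are new.

## 3 Preliminaries

### 3.1 Planted Ranking Model

Write $L=\log N$. For contexts $x\in[N]$ and items $y\in[N]$, draw $u_x,v_y$ independently and uniformly from the unit sphere of $\mathbb R^K$. Contexts are equally likely, and

$$z_{xy}=\sqrt K\langle u_x,v_y\rangle,\qquad \mathcal D(y\mid x)=\frac{e^{\beta z_{xy}}}{\sum_{y'}e^{\beta z_{xy'}}},\qquad \beta=b\sqrt L .$$

Put $W_{xy}=N\mathcal D(y\mid x)$. The centered popularity of item $y$ is $\pi_y=N^{-1}\sum_xW_{xy}-1$.

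The learner uses MF with item biases:

$$O_{xy}=\langle p_x,q_y\rangle+h_y,\qquad p_x,q_y\in\mathbb R^K .$$

The matrices $U,V,P,Q$ have the corresponding vectors as rows.

Let $y_1,\dots,y_k$ be the highest-scoring items for $x$, with ties broken arbitrarily. Let $y_1^*,\dots,y_k^*$ be the most probable items. Taking click probabilities as gains, define

$$\operatorname{NDCG@}k=\frac1N\sum_x\frac{\sum_{i\le k}\mathcal D(y_i\mid x)/\log_2(1+i)}{\sum_{i\le k}\mathcal D(y_i^*\mid x)/\log_2(1+i)} .$$

### 3.2 Softmax and Sampled Softmax

The model class contains the true logits. Every population minimizer of SM therefore equals $\beta z_{xy}$ up to row constants, and has NDCG@$k=1$.

The same holds for SSM with any positive number of uniform negatives. Given the shuffled candidates, the posterior distribution of the positive is the softmax of their true logits (see Ma and Collins, 2018).

### 3.3 RG Losses

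The sampled RG² loss of Pu et al. (2025) is the expectation of

$$-o_y+\frac1{2(n+1)}\Big[(o_y+1)^2+\sum_{i=1}^n(o_{j_i}+1)^2\Big]$$

over uniform negatives $j_i$. Multiplying by $(n+1)/n$ and dropping a constant gives

$$\ell_n(o,y)=-o_y+\frac{o_y^2}{2n}+\frac1{2N}\|o+\mathbf 1\|^2 .$$

The unweighted RG² loss is $\ell_\infty$. Allowing real $n$ also covers the weighted squared losses $(o_y-t_+)^2+\alpha\sum_j(o_j-t_-)^2$ with $t_+>t_-$. Take $n=\alpha N$ and apply an increasing affine map to the scores.

Up to scaling and an additive constant, the population objective with weight decay $\lambda\ge0$ is

$$F=\sum_{x,y}\Big[\tfrac12D_{xy}O_{xy}^2-(W_{xy}-1)O_{xy}\Big]+\tfrac\lambda2\big(\|P\|_F^2+\|Q\|_F^2\big),\qquad D_{xy}=1+\frac{W_{xy}}n .$$

A *minimizer* means a global minimizer of $F$.

Let $\bar o$ be the mean score. The RG× loss equals both $\ell_\infty(o,y)-\bar o^2/2$ and $\ell_\infty(o-\bar o\mathbf 1,y)$. Our model class is closed under row centering. Hence centering an unregularized RG× minimizer gives an RG² minimizer with the same rankings, and our ranking results for $n=\infty$, $\lambda=0$ apply to RG×.

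**Assumption 1.** As $N\to\infty$, the constant $b\in(0,\sqrt2)$ is fixed, $L^4\le K=N^{o(1)}$, and $1\le k=N^{o(1)}$. Moreover $n\in[L^2,\infty]$ and $\log n/L\to\nu\in[0,\infty]$.

## 4 Theoretical Results

All results use Assumption 1. They hold with probability tending to one (w.h.p.), simultaneously for all minimizers. Set

$$\bar\nu=\min\{\nu,1\},\qquad b_*(\nu)=\sqrt{2+2\bar\nu}-\sqrt{2\bar\nu}.$$

Then $b<b_*(\nu)$ is equivalent to $\bar\nu<m$. The threshold decreases from $\sqrt2$ at $\nu=0$ to $2-\sqrt2$ at $\nu\ge1$.

### 4.1 Recovery Beyond the Taylor Regime

**Theorem 1.** Let $\lambda=0$ and $b<b_*(\nu)$. There are a constant $c>0$ and deterministic numbers $\gamma=(1+o(1))\beta$ and $\gamma_0=o(1)$ such that every minimizer satisfies

$$\frac1{N^2}\sum_{x,y}\big(O_{xy}-\gamma z_{xy}-\gamma_0\big)^2\le N^{-c}.$$

The rank constraint is responsible for this recovery. Without it, RG² would return $W_{xy}-1$, which is close to $-1$ on most pairs. With it, the learner keeps only the linear component of the exponential kernel.

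### 4.2 A Matching Impossibility Result

**Theorem 2.** Let $b>b_*(\nu)$, and let $\lambda\ge0$ be arbitrary. Every minimizer satisfies

$$\frac1{N^2}\sum_{x,y}|O_{xy}-\pi_y|\le N^{-m+o(1)}\qquad\text{and}\qquad\operatorname{NDCG@}k=o(1).$$

If $\lambda>0$, the same holds for every local minimizer.

Thus collapse occurs once the fraction $N^{-m}$ of nearly deterministic contexts exceeds $1/\min\{n,N\}$ by a polynomial factor. All $K$ dimensions are then spent on a vanishing fraction of the data.

**Remark.** If the biases are fixed at zero, Steps 1 and 2 of Appendix A.5 still apply and give $N^{-2}\sum|O_{xy}|\le N^{-m+o(1)}$. So the logits are lost in the bias-free model as well. Our conclusion about NDCG uses the biases.

### 4.3 A Ranking Threshold in the Number of Negatives

Theorem 1 controls an average, and a few wrong item vectors can still fill almost every top-$k$ list. The next result says when this happens.

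**Theorem 3.** Let $\lambda=0$ and $b<b_*(\nu)$. Every minimizer has the following properties.

1. If $b<2-\sqrt2$, or if $n=o(\beta\sqrt K)$, then $\operatorname{NDCG@}k=1-o(1)$.
2. If $b>2-\sqrt2$ and $n/(\beta\sqrt K)\to\infty$, then $\operatorname{NDCG@}k\le\frac12+o(1)$. If also $\nu=0$, then $\operatorname{NDCG@}k=o(1)$.

The threshold compares two norms. In a balanced factorization, a typical item has squared norm about $\beta\sqrt K$. A nearly deterministic context pushes the score of its preferred item up to about $n$. When $n\gg\beta\sqrt K$, that item acquires a squared norm of order at least $n$, and it outranks relevant items in unrelated contexts.

For example, take $b=1$. Ranking is asymptotically optimal for $n\ll\sqrt{K\log N}$ and fails soon after. The logits are nevertheless recovered on average until $n$ reaches $N^{1/8+o(1)}$.

## 5 Conclusion

In the planted model, the unweighted quadratic approximation matches SM below the logit scale $(2-\sqrt2)\sqrt{\log N}$ and fails between that scale and the freezing point. The weighted approximation works for all $b<\sqrt2$ when its weight corresponds to sufficiently few negatives. Exact SSM is optimal for every $n$, so both thresholds are caused by the truncation.

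These results are asymptotic and concern population minimizers with equally many contexts and items. We leave open the critical windows, the frozen phase $b\ge\sqrt2$, and whether the bound $\frac12$ in Theorem 3 can be replaced by zero.

## Appendix A. Proofs

The letter $c$ denotes a positive constant that may change between occurrences. Factors $N^{o(1)}$, including fixed powers of $K$ and $L$, are absorbed into bounds of the form $N^{-c}$. Unmarked matrix norms are operator norms, and $|\cdot|$ is the Euclidean norm. We use Schur's bound: $\|A\|^2$ is at most the largest absolute row sum times the largest absolute column sum.

### A.1 Properties of a Typical Instance

Let $z$ have the law of $z_{xy}$. Its density is proportional to $(1-z^2/K)^{(K-3)/2}$. For every fixed $C$, this is $1+o(1)$ times the standard normal density, uniformly on $|z|\le C\sqrt L$. Also,

$$\mathbb E\,e^{\sqrt K\langle u,a\rangle}\le e^{|a|^2/2}\qquad(a\in\mathbb R^K).\tag{1}$$

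Put $w(z)=e^{\beta z}/\mathbb Ee^{\beta z}$ and $w_{xy}=w(z_{xy})$. These facts give

$$\mathbb Ee^{\beta z}=(1+o(1))e^{\beta^2/2},\qquad \mu_1:=\mathbb E[wz]=(1+o(1))\beta,\qquad\mu_2:=\mathbb E[wz^2]=O(L).$$

Fix a sufficiently small $\delta>0$, depending on $b$ and $\nu$. For $|s|\le\delta$, let $m_s=\frac12\big(\frac{1-s}b-\frac b2\big)^2$. The event $w>N^{1-s}$ is the event $z>(\frac{1-s}b+\frac b2)\sqrt L+o(L^{-1/2})$. Hence

$$\Pr(w>N^{1-s})=\Theta(L^{-1/2})N^{-1+s-m_s},\qquad\mathbb E[w;\,w>N^{1-\delta}]=O(N^{-m_\delta}).\tag{2}$$

We use the following terms.

- Contexts and items are both called *vertices*.
- A pair is *heavy*, written $x\sim y$, if $w_{xy}>N^{1-\delta}$. Otherwise it is *light*.
- $H$ is the set of vertices that belong to a heavy pair.
- A heavy pair is *isolated* if it shares no vertex with another heavy pair.
- An isolated pair with $w_{xy}>N^{1+\delta}$ is *frozen*. The set of frozen pairs is $\mathcal F$.

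Let $\bar w=w\,\mathbf 1\{w\le N^{1-\delta}\}$. Let $T$ be the symmetric $2N\times2N$ matrix with entry $\bar w_{xy}/N$ between context $x$ and item $y$, and zeros elsewhere.

**Lemma 4.** The following hold w.h.p.

(a) Distinct planted vectors have inner product at most $3\sqrt{L/K}$ in absolute value.

(b) Put $\tilde u=(1,u)$. For every $y$, the matrix $N^{-1}\sum_x\bar w_{xy}\tilde u_x\tilde u_x^\top$ is entrywise within $N^{-\delta/3}$ of $\mathbb E[w\,\tilde u\tilde u^\top\mid v_y]$. The same holds without the weights, and with contexts and items exchanged.

(c) Every vertex is in $O(1)$ heavy pairs, and $|H|\le N^{1-m+O(\delta)}\le N^{1-2\delta}$. If $m>1$, then $H$ is empty. Moreover $\|T\mathbf 1_H\|_\infty\le N^{-\delta/2}$.

(d) Suppose $m<1$. For $s\in\{-\delta,\delta/4\}$, at least $N^{1+s-m_s-o(1)}$ isolated pairs have $w_{xy}>N^{1-s}$. For some constant $\eta_0>0$, all but $o(N)$ contexts $x$ have $z_{xy}\ge\eta_0\sqrt L$ for at least $k$ items $y$ of frozen pairs.

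(e) Fix $\eta\in(0,1)$. Every context has at least $k$ items with $z_{xy}\ge\sqrt{(2-\eta)L}$. For every unit vector $e$, at most $N^\eta$ contexts satisfy $\sqrt K\langle u_x,e\rangle\ge\sqrt{(2-\eta)L}$, and at least $(\frac12-o(1))N$ satisfy $\sqrt K\langle u_x,e\rangle\ge1/L$.

*Proof.* Part (a) follows from (1) and a union bound.

For (b), condition on $v_y$. The summands are independent, and both their size and their variance are at most $N^{1-\delta}$. Apply Bernstein's inequality and a union bound. The truncation error is bounded by (2).

The variables $z_{xy}$ in any one row or column are i.i.d. So (2), a union bound and Markov's inequality give all of (c) except its last claim.

Now condition on item vectors satisfying (a). For $y\ne y'$ and $t,t'=O(\sqrt L)$, inequality (1) and $K\ge L^4$ give $\mathbb Ee^{tz_{xy}+t'z_{xy'}}\le2e^{(t^2+t'^2)/2}$. Chernoff's method yields

$$\mathbb E[w_{xy};\,x\sim y']=O(N^{-1+\delta-m_\delta}),\qquad\Pr(w_{xy}>N^{1-s},\,x\sim y')=O(N^{-2+s-m_s+\delta-m_\delta}).\tag{3}$$

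For fixed $y$, the variables $\bar w_{xy}\mathbf 1\{x\in H\}$ are independent over $x$ and at most $N^{1-\delta}$. By (3), their means are $O(N^{\delta-m_\delta})\le N^{-\delta}$. Bernstein's inequality bounds their sum by $N^{1-\delta/2}$ for every $y$. Exchanging contexts and items completes (c).

For (d), keep this conditioning and fix a set $Y'$ of at least $N^{1-\eta_0^2}$ items, with $\eta_0$ small. Call a context a candidate if it has exactly one heavy pair, and this pair has $y\in Y'$ and $w_{xy}>N^{1-s}$. By (2) and (3), the number of candidates is binomial with mean $|Y'|N^{s-m_s-o(1)}\ge N^c$, so it concentrates.

Given that a context is a candidate, its item has another heavy pair with probability $o(1)$. By Markov's inequality, almost all candidates give isolated pairs. Taking $Y'$ to be all items proves the first claim.

For the second claim, fix $x$ and also condition on $u_x$. The set $Y'=\{y:z_{xy}\ge\eta_0\sqrt L\}$ has the required size with probability $1-o(1)$. Apply the preceding argument to the other $N-1$ contexts, with $s=-\delta$. The resulting pairs stay isolated if $x\notin H$, which has probability $1-o(1)$. Markov's inequality then bounds the number of exceptional $x$.

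The first claim of (e) is a binomial tail bound. For the others, spherical caps have VC dimension at most $K+1$. By the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005), w.h.p. every cap of measure $a$ contains $Na\pm O(\sqrt{NaKL}+KL)$ of the $u_x$. ∎

We record some consequences. We have $W_{xy}=w_{xy}/\zeta_x$, where $\zeta_x=N^{-1}\sum_yw_{xy}$. By (b),

$$\zeta_x=1+N^{-1}\sum_{y:\,x\sim y}w_{xy}+O(N^{-\delta/3}).$$

Let $G_{xy}=|W_{xy}-w_{xy}|$ on light pairs and $G_{xy}=0$ on heavy pairs. Then $G_{xy}\le\bar w_{xy}$, and $G_{xy}=O(N^{-\delta/3})\bar w_{xy}$ if $x\notin H$. By (b) and (c),

$$\sum_xG_{xy}=O(N^{1-\delta/3})\ \text{ for all }y,\qquad\sum_yG_{xy}=O(N^{1-\delta/3})\ \text{ for }x\notin H,\qquad\|G\|\le N^{1-c}.\tag{4}$$

It follows that

$$\pi_y=N^{-1}\sum_{x:\,x\sim y}W_{xy}+O(N^{-\delta/3}).\tag{5}$$

All row and column sums of $W$ are therefore $O(N)$, and $\|W\|=O(N)$. For a frozen pair $(x,y)$,

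$$\sum_{y'\ne y}W_{xy'}\le2N^{1-\delta},\qquad W_{xy}=(1-o(1))N.\tag{6}$$

**Lemma 5.** Fix $a\in(0,1)$. W.h.p., for every set $Y_0$ of at most $N^{1-a}$ items, all but $o(N)$ contexts give NDCG@$k=o(1)$ to every list drawn from $Y_0$.

*Proof.* By Lemma 4(e), all but $N^{1-a/2}$ contexts have $z_{xy}<\sqrt{(2-a/2)L}$ throughout $Y_0$. Their $k$ best items have $z_{xy}\ge\sqrt{(2-a/4)L}$. The ratio of the corresponding click probabilities is at most $N^{-c}$. ∎

### A.2 Spectral Estimates

Define $o^*(z)=\gamma z+\gamma_0$ by requiring that

$$\rho=w(1-o^*/n)-1-o^*$$

satisfy $\mathbb E\rho=\mathbb E[\rho z]=0$. These equations read

$$\gamma_0=-\frac{\gamma\mu_1}{n+1},\qquad\gamma\Big(1+\frac{\mu_2}n\Big)+\frac{\gamma_0\mu_1}n=\mu_1 .$$

Since $n\ge L^2$, they give $\gamma=(1+o(1))\beta$ and $\gamma_0=o(1)$. Let $\bar\rho$ be $\rho$ with $\bar w$ in place of $w$, and put

$$\theta=\beta/\sqrt K,\qquad\tau^2=\gamma\sqrt K,\qquad\sigma=\tau^2N/K=(1+o(1))\theta N .$$

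Note that $L\theta=o(1)$ and $\theta\le K^{-1/3}$. We identify a function $\varphi$ with the matrix $[\varphi(z_{xy})]$.

**Lemma 6.** The following hold w.h.p.

(a) $\|\bar w-\mathbf 1\mathbf 1^\top\|=o(N)$ and $\|\bar\rho\|=o(\sigma)$.

(b) Let $\Lambda=N^{o(1)}$ and $\alpha,\alpha'\ge0$. Suppose a nonnegative vector $f$ satisfies $\|f\|_2\le\alpha\sqrt N$ and, entrywise, $f\le\Lambda(Tf+\alpha\mathbf 1+\alpha'\mathbf 1_H)$. Then

$$\|Tf\|_\infty\le N^{o(1)}\big(\alpha+\alpha'N^{-\delta/2}\big).$$

*Proof.* We use Rudelson's inequality (Vershynin, 2012, Theorem 5.48). If $A$ has $N$ independent rows $A_i$ with common second-moment matrix $\Gamma$, then

$$(\mathbb E\|A\|^2)^{1/2}\le\sqrt{N\|\Gamma\|}+C\sqrt{L\,\mathbb E\max_i|A_i|^2}.$$

The bound does not depend on the row dimension, so it extends to rows in a separable Hilbert space.

Let $\mathcal T_\varphi$ be the integral operator on the sphere with kernel $\varphi(\sqrt K\langle u,v\rangle)$. Suppose that $\sup|\varphi|\le N^{1-\delta+o(1)}$ and $\mathbb E|\varphi|\le N^{\delta/4}$. Apply the inequality to the matrix $\varphi$, conditionally on $V$.

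Its second-moment matrix $\Gamma$ is the Gram matrix of the independent functions $\varphi(\sqrt K\langle\cdot,v_y\rangle)$. A second application, to these functions, gives $\mathbb E\|\Gamma\|\le2N\|\mathcal T_\varphi\|^2+O(L\,\mathbb E\varphi^2)$. Both $N\mathbb E\varphi^2$ and $\mathbb E\max_x\sum_y\varphi_{xy}^2$ are at most $N^{2-3\delta/4+o(1)}$, the latter by Bernstein's inequality. Markov's inequality now gives, w.h.p.,

$$\|\varphi\|\le LN\|\mathcal T_\varphi\|+N^{1-\delta/3}.\tag{7}$$

By the Funk–Hecke formula, $\mathcal T_\varphi$ acts on harmonics of degree $j$ with eigenvalue $\mathbb E[\varphi(z)g_j(z/\sqrt K)]$. Here $g_j$ is the Gegenbauer polynomial normalized by $|g_j|\le g_j(1)=1$. In particular, $\|\mathcal T_\varphi\|\le\mathbb E|\varphi|$. For $\varphi=w$, the eigenvalues are

$$\kappa_j=\frac{I_{K/2-1+j}(\beta\sqrt K)}{I_{K/2-1}(\beta\sqrt K)}\in[0,\theta^j].$$

The upper bound follows from $I_{a+1}(t)\le tI_a(t)/(2a+2)$, which holds term by term in the series of the modified Bessel function.

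The recurrence $(2j+K-2)\,t\,g_j=(j+K-2)g_{j+1}+jg_{j-1}$ bounds the degree-$j$ eigenvalue of $zw$ by $\theta^j(\beta+j/\beta)$. The eigenvalues of $\rho$ vanish for $j=0,1$, so $\|\mathcal T_\rho\|=O(\theta^2)$. Also $\|\mathcal T_{w-1}\|\le\theta$. By (2), truncation changes these norms by at most $N^{-m_\delta+o(1)}$. Part (a) follows from (7).

For (b), fix $\eta\in(0,\delta/5)$ and take $J$ maximal with $K^J\le N^\eta$. Let $w_J$ be the part of $w$ of degree at most $J$. The degree-$j$ harmonics have dimension at most $K^j$, so $|w_J|\le2N^\eta$.

Split $T=T_0+T_1$ according to $\bar w=w_J+(\bar w-w_J)$. Since $\theta^{J+1}\le N^{-\eta/3}$, inequality (7) gives $\|T_1\|\le N^{-\eta/4}$. Also $\|T_0f\|_\infty\le3N^{\eta-1/2}\|f\|_2$, and the row sums of $T$ are at most 2. For $r=\lceil2/\eta\rceil$, the identity

$$T^r=T_1^r+\sum_{j=0}^{r-1}T^jT_0T_1^{r-1-j}$$

therefore gives $\|T^rf\|_\infty=O(N^\eta\alpha)$. Iterating the hypothesis yields

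$$Tf\le\Lambda^rT^{r+1}f+\sum_{j=1}^r\Lambda^jT^j(\alpha\mathbf 1+\alpha'\mathbf 1_H).$$

Apply Lemma 4(c), and note that $\eta$ can be arbitrarily small. ∎

### A.3 Optimality Conditions

Let $R_{xy}=W_{xy}-1-D_{xy}O_{xy}$. A local minimizer satisfies

$$RQ=\lambda P,\qquad R^\top P=\lambda Q,\qquad R^\top\mathbf 1=0.\tag{8}$$

We may assume that $\sum_xp_x=0$ and $P^\top P=Q^\top Q=:\Sigma$. For $\lambda>0$, this follows from (8). For a global minimizer with $\lambda=0$, move the mean into $h$ and refactor by the singular value decomposition.

Let $\sigma_{\min}$ be the least eigenvalue of $\Sigma$. Write $\xi_i$ for the learned vector of vertex $i$, and put $X=PQ^\top$. With $B_{xy}=W_{xy}-1-D_{xy}h_y$, the first two equations of (8) become

$$\Big(\lambda I+\sum_yD_{xy}q_yq_y^\top\Big)p_x=\sum_yB_{xy}q_y,\qquad\Big(\lambda I+\sum_xD_{xy}p_xp_x^\top\Big)q_y=\sum_xB_{xy}p_x.\tag{9}$$

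Both matrices on the left dominate $(\lambda+\sigma_{\min})I$.

**Lemma 7.** We have $|h_y|=O(1)$, and hence $|B_{xy}|=O(1+W_{xy})$. Moreover,

$$\sigma_{\min}|\xi_i|^2=O(nN),\qquad\|P\|_F^2=\|Q\|_F^2=O(KN),\qquad\|h-\pi\|_1=O(KN/n).$$

*Proof.* The last equation of (8) gives

$$h_y=\pi_y-\frac1{Nn}\sum_xW_{xy}O_{xy}.\tag{10}$$

For $n=\infty$, this already bounds $h_y$. For finite $n$, (8) gives $\sum_xR_{xy}O_{xy}=\lambda|q_y|^2\ge0$. By Cauchy–Schwarz,

$$\sum_xD_{xy}O_{xy}^2\le\sum_x\frac{(W_{xy}-1)^2}{D_{xy}}\le n\sum_x(1+W_{xy})=O(nN).$$

A second application gives $\sum_xW_{xy}|O_{xy}|=O(nN)$, so $|h_y|=O(1)$.

By (9), $\sum DX^2\le\sum BX$ along every row and column. The same argument bounds these sums by $O(nN)$, which bounds $\sigma_{\min}|\xi_i|^2$.

Summing over rows gives $\|X\|_F^2\le\sqrt K\|B\|\|X\|_F$, where $\|B\|=O(N)$. The nuclear norm of $X$, which equals $\|P\|_F^2$, is thus $O(KN)$. Finally,

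$$\sum_{x,y}W_{xy}|O_{xy}|\le\|W\|\|P\|_F\|Q\|_F+O(N^2)=O(KN^2),$$

and (10) gives the last claim. ∎

We also use a second-order test of the kind common in analyses of low-rank factorization (Burer and Monteiro, 2005). Add $te$ to both $p_x$ and $q_y$, where $|e|=1$. The coefficient of $t^2$ in $F$ must be nonnegative, so

$$R_{xy}\le\lambda+A_{xy}(e)+D_{xy}\langle e,p_x\rangle\langle e,q_y\rangle\le\lambda+2A_{xy}(e),\tag{11}$$

where

$$A_{xy}(e)=e^\top\Sigma e+\frac1{2n}\sum_{y'}W_{xy'}\langle e,q_{y'}\rangle^2+\frac1{2n}\sum_{x'}W_{x'y}\langle e,p_{x'}\rangle^2 .$$

### A.4 Proof of Theorem 1

Let $O^*=\tau^2UV^\top+\gamma_0\mathbf 1\mathbf 1^\top$, whose entries are $o^*(z_{xy})$. Let $R^*$ be its residual, and put $\Delta=O-O^*$. Optimality gives

$$\frac12\|\Delta\|_F^2+\frac1{2n}\sum_{x,y}W_{xy}\Delta_{xy}^2\le\langle R^*,\Delta\rangle.\tag{12}$$

By Lemma 4(a), $|1-O^*_{xy}/n|\le2$. Hence $|R^*_{xy}-\bar\rho_{xy}|$ is at most $2G_{xy}$ on light pairs and at most $2W_{xy}$ on heavy pairs.

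Since $\Delta$ has rank at most $2K+2$, the light part of $R^*-\bar\rho$ contributes at most $N^{1-c}\|\Delta\|_F$ to (12), by (4). The heavy part is absent if $m>1$. Otherwise $\nu<m$, and it contributes at most

$$\frac1{2n}\sum_{x,y}W_{xy}\Delta_{xy}^2+2nN|H|\le\frac1{2n}\sum_{x,y}W_{xy}\Delta_{xy}^2+N^{2-c}.$$

It remains to bound $\langle\bar\rho,\Delta\rangle$. Let $\Pi_1$ project onto the span of $\mathbf 1$ and the columns of $U$. Let $\Pi_2$ project onto the column span of $V$. Put $\rho^\perp=(I-\Pi_1)\bar\rho(I-\Pi_2)$.

Lemma 4(b) and $\mathbb E\rho=\mathbb E[\rho z]=0$ bound every sum $\sum_x\bar\rho_{xy}\tilde u_x$ and $\sum_y\bar\rho_{xy}v_y$ by $N^{1-c}$. The same lemma shows that $[\mathbf 1,\sqrt KU]/\sqrt N$ and $\sqrt{K/N}\,V$ have Gram matrices $I+O(N^{-c})$. Thus $\|\bar\rho-\rho^\perp\|\le N^{1-c}$.

Subtracting column means turns $O$ into $X$ and $O^*$ into a matrix $X^*$. The latter has rank $K$, with nonzero singular values $(1+o(1))\sigma$. Its row and column spaces are orthogonal to those of $\rho^\perp$, and $\|\rho^\perp\|=o(\sigma)$.

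By the Eckart–Young theorem, $X^*$ is a best rank-$K$ approximation of $X^*+2\rho^\perp$. Comparing it with $X$ gives

$$\langle\rho^\perp,\Delta\rangle=\langle\rho^\perp,X-X^*\rangle\le\tfrac14\|X-X^*\|_F^2\le\tfrac14\|\Delta\|_F^2 .$$

Substitution in (12) gives $\frac14\|\Delta\|_F^2\le N^{1-c}\|\Delta\|_F+N^{2-c}$, which proves the theorem. ∎

### A.5 Proof of Theorem 2

Here $m<\bar\nu\le1$.

**Step 1: Every direction is large or strongly regularized.** Take $e$ in (11) to be an eigenvector for $\sigma_{\min}$, and sum over $\mathcal F$. Frozen pairs are disjoint, and $W$ has row and column sums $O(N)$. Therefore

$$\sum_{\mathcal F}R_{xy}\le|\mathcal F|(\lambda+2\sigma_{\min})+O(N\sigma_{\min}/n).$$

Lemma 7 gives $\sum_{\mathcal F}|O_{xy}|=O(KN)$. With (6), this yields

$$\sum_{\mathcal F}R_{xy}\ge(1-o(1))N|\mathcal F|-O\big((1+N/n)KN\big).$$

By Lemma 4(d), $|\mathcal F|\ge N^{1-m-O(\delta)}\gg K(1+N/n)$. Hence $\lambda+\sigma_{\min}\ge N/6$.

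**Step 2: The factors concentrate on $H$.** We have

$$B=W-\mathbf 1\mathbf 1^\top-\mathbf 1h^\top-W\operatorname{diag}(h)/n .$$

By (5) and Lemma 7, $\|h\|_2^2=O(\|h\|_1)\le N^{1-c}$. Together with (4) and Lemma 6(a), this shows that the submatrix of $B$ outside $H$ has norm $o(N)$.

Regard the matrices on the left of (9) as fixed, and invert them. For $\xi=(\xi_i)_{i\notin H}$ we get a linear equation $\xi=\mathcal M\xi+g$, where $g$ collects the terms from $H$. Write $\|\xi\|_1=\sum|\xi_i|$ and $\|\xi\|_2^2=\sum|\xi_i|^2$. Step 1 and Lemma 7 give

$$\|\mathcal M\|_{2\to2}\le\epsilon=o(1),\qquad\|\mathcal M\|_{1\to1}=O(1),\qquad\|g\|_1=O\Big(\sum_{i\in H}|\xi_i|\Big)=O\big(\sqrt{|H|KN}\big).$$

Expand $\xi=\sum_{j<r}\mathcal M^jg+\mathcal M^r\xi$ with $r=\lceil2L/\log(1/\epsilon)\rceil=o(L)$. The remainder has 1-norm at most $\sqrt{2N}\,N^{-2}\|\xi\|_2=o(1)$. The sum has 1-norm at most $e^{O(r)}\|g\|_1=N^{o(1)}\|g\|_1$. Since $\delta$ can be arbitrarily small,

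$$\sum_x|p_x|+\sum_y|q_y|\le N^{1-m/2+o(1)}.\tag{13}$$

Now $|O_{xy}-\pi_y|\le|p_x||q_y|+|h_y-\pi_y|$. Summing and using Lemma 7 proves the first claim.

**Step 3: Almost all lists come from one small set.** Fix $\delta$ again, and set $s=\delta/4$ and $\eta=(m-m_s)/2>0$. By (13), all but $o(N)$ contexts satisfy $|p_x|\le N^{-m/2+\eta}$. For these contexts,

$$|O_{xy}-\pi_y|\le E_y:=N^{-m/2+\eta}|q_y|+|h_y-\pi_y| .$$

By (13) and Lemma 7, the set $Y_1=\{y:E_y>N^{-s}/20\}$ has size at most $N^{1+s-m+\eta+o(1)}$.

An isolated pair with $w_{xy}>N^{1-s}$ has $W_{xy}\ge N^{1-s}/3$, so $\pi_y\ge N^{-s}/4$ by (5). Lemma 4(d) supplies $N^{1+s-m_s-o(1)}$ such items, far more than $|Y_1|+k$. Thus at least $k$ items score at least $N^{-s}/5$.

By (5), every item outside $H\cup Y_1$ scores at most $N^{-s}/10$. The top-$k$ list therefore lies in $H\cup Y_1$, and Lemma 5 completes the proof. ∎

### A.6 Proof of Theorem 3

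**Step 1: Recovery of the factors.** Tu et al. (2016, Lemma 5.4) prove that matrices $Z,Z_*$ with $K$ columns satisfy

$$\min_{\Omega\text{ orthogonal}}\|Z\Omega-Z_*\|_F^2\le\frac{\|ZZ^\top-Z_*Z_*^\top\|_F^2}{2(\sqrt2-1)\,s_K(Z_*)^2},$$

where $s_K$ is the $K$-th singular value. Let $Z$ stack $P$ and $Q$, and let $Z_*$ stack $\tau U$ and $\tau V$. Expanding with $P^\top P=Q^\top Q$ shows that the numerator equals

$$4\|X-\tau^2UV^\top\|_F^2+\tau^4\|U^\top U-V^\top V\|_F^2-2\tau^2\|P^\top U-Q^\top V\|_F^2 .$$

This is at most $N^{2-c}$, by Theorem 1 and Lemma 4(b). Also, $h$ is the vector of column means of $O$. After a common rotation,

$$\|P-\tau U\|_F+\|Q-\tau V\|_F+\|h-\gamma_0\mathbf 1\|_2\le N^{1/2-c}.\tag{14}$$

Consequently,

$$\Sigma=\sigma I+O(N^{1-c}),\qquad\sum_y(1+h_y)q_y=O(N^{1-c}).\tag{15}$$

**Step 2: Bounds at individual vertices.** Let $a_i=|\xi_i|$. Lemma 7 gives $a_i\le N^{o(1)}\sqrt n$. For $i\notin H$, equation (9) gives $a_i\le N^{o(1)}((Ta)_i+1)$. By Lemma 6(b),

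$$\|Ta\|_\infty\le N^{o(1)}\big(1+\sqrt n\,N^{-\delta/2}\big),\tag{16}$$

and the second term is absent if $H$ is empty.

Call the parameters *tame* if $m>1$ or $\nu=0$. In the tame case, all $a_i$ are thus at most $N^{o(1)}$. For this case, set

$$d_x=|p_x-\tau u_x|,\qquad d_y=|q_y-\tau v_y|+|h_y-\gamma_0| .$$

Consider the block of variables $p_x$, or $(q_y,h_y)$, at a vertex $i\notin H$. With the other variables at their learned values, $F$ is $\sigma/2$-strongly convex in this block.

At the planted point $(\tau U,\tau V,\gamma_0\mathbf 1)$, the block gradient is $O(N^{1-c})$, by (4) and Lemma 4(b). Moving the other variables to their learned values changes it by at most $N^{o(1)}\sum_j(1+W_{ij})d_j$, where $j$ ranges over the opposite side. Hence

$$d\le N^{o(1)}\big(Td+N^{-c}\mathbf 1+\mathbf 1_H\big).$$

By (14) and Lemma 6(b), in the tame case,

$$\|Td\|_\infty\le N^{-c},\qquad d_i\le N^{-c}\ \ (i\notin H),\qquad O_{xy}=\gamma z_{xy}+\gamma_0+O(N^{-c})\ \ (x,y\notin H).\tag{17}$$

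If $m>1$, then $H$ is empty. The $i$-th items of the learned and ideal lists then have logits within $o(1)$ of each other, so NDCG@$k\to1$. From now on, assume $\nu<m\le1$.

**Step 3: Heavy pairs.** For $x\sim y$, put $r_{xy}=W_{xy}(1-O_{xy}/n)/\sigma$. We claim that

$$r_{xy}\le2.\tag{18}$$

Consider the subspace orthogonal to the learned vectors of all heavy neighbors of $x$ or $y$. These neighbors include $x$ and $y$, and the subspace has dimension at least $K/2$. Averaging the first inequality of (11) over an orthonormal basis of it gives

$$R_{xy}\le\|\Sigma\|+\frac{4N}{nK}\|T(a^2)\|_\infty ,$$

where $a^2$ is the entrywise square.

If $\nu=0$, then (17) gives $\|T(a^2)\|_\infty=O(\tau^2)$. If $\nu>0$, then (16) gives $\|T(a^2)\|_\infty\le nN^{-c}$. In both cases $R_{xy}\le(1+o(1))\sigma$. Since $R_{xy}=\sigma r_{xy}-1-O_{xy}$ and $|O_{xy}|\le nN^{o(1)}=o(\sigma)$, claim (18) follows.

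Now let $\nu=0$. By (8),

$$\Sigma q_y=\sum_xW_{xy}(1-O_{xy}/n)\,p_x .$$

In the light terms, replace $W_{xy}$ by $\bar w_{xy}$ using (4), and $p_x$ by $\tau u_x$ using (17). Then apply Lemma 4(b) and divide by $\sigma$. We obtain

$$S_yq_y=t_yv_y+\sum_{x:\,x\sim y}r_{xy}p_x+O(N^{-c}),\tag{19}$$

where

$$S_y=I+\frac Kn\,\mathbb E[w\,uu^\top\mid v_y],\qquad t_y=\Big(1-\frac{h_y}n\Big)\frac{\mu_1\tau}\gamma=(1+o(1))\tau .$$

The matrix $S_y$ has one eigenvalue on $v_y$ and another on $v_y^\perp$. Both lie in $[1,1+O(L/n)]$.

If $r_{xy}\ge0$, then $\langle p_x,q_y\rangle\le n+O(1)$. If $r_{xy}<0$, then $\langle p_x,q_y\rangle>0$. Taking the inner product of (19) with $q_y$ and using (18) gives

$$|q_y|^2\le(1+o(1))\tau|q_y|+O(n).\tag{20}$$

**Step 4: Few negatives.** Suppose $n=o(\beta\sqrt K)$, that is, $n=o(\tau^2)$. Then $\nu=0$, and (20) gives $|q_y|\le(1+o(1))\tau$ for every item.

Apply Lemma 4(e), with $\eta=\delta$, to the directions of $v_y$ and $q_y$ for all items $y\in H$. For all but $O(N^{1-\delta})$ contexts, we have $x\notin H$, and every item $y\in H$ satisfies

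$$z_{xy}\le\sqrt{(2-\delta)L},\qquad O_{xy}\le(1+o(1))\gamma\sqrt{(2-\delta)L}.$$

Each such context has $k$ items with $z_{xy}\ge\sqrt{(2-\delta/2)L}$. By (17), both its learned and ideal lists avoid $H$, and their $i$-th logits agree up to $o(1)$. This proves part 1.

**Step 5: Many negatives inflate the frozen items.** Suppose $m<1$ and $n/\tau^2\to\infty$. Let $(x,y)$ be frozen, and write $r=r_{xy}$. By (6), (18) and $\sigma=o(N)$, we have $\langle p_x,q_y\rangle\ge(1-o(1))n$.

The row equation in (8) is

$$\Sigma p_x=\sum_{y'}W_{xy'}(1-O_{xy'}/n)\,q_{y'}-\sum_{y'}(1+h_{y'})q_{y'} .$$

By (6), (15) and $a_i\le N^{o(1)}\sqrt n$, it gives $p_x=rq_y+O(N^{-c}\sqrt n)$. Thus $r|q_y|^2\ge(1-o(1))n$, and (18) implies

$$|q_y|^2\ge n/3.\tag{21}$$

*The case $\nu>0$.* By (14), all but $o(N)$ contexts satisfy $|p_{x'}-\tau u_{x'}|\le N^{-c}$. By (21) and Lemma 4(e), each frozen item scores at least $N^{\nu/2-o(1)}$ in at least $(\frac12-o(1))N$ of these contexts. Since $|\mathcal F|\gg k$, double counting shows that at least $(\frac12-o(1))N$ of them give such scores to $k$ or more items.

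Their lists lie in $\{y':|q_{y'}|>N^{\nu/4}\}$. This set has size at most $N^{1-\nu/2+o(1)}$, by Lemma 7. Lemma 5 gives NDCG@$k\le\frac12+o(1)$.

*The case $\nu=0$.* We also determine the direction of $q_y$. Substituting for $p_x$ in (19) gives

$$(S_y-r^2I)q_y=t_yv_y+O(N^{-c}).$$

By (20), $|q_y|=O(\sqrt n)$. So the eigenvalue of $S_y-r^2I$ on $v_y$ has absolute value at least $c\tau/\sqrt n$. The other eigenvalue differs from it by $O(L/n)=o(\tau/\sqrt n)$. Hence the component of $q_y$ orthogonal to $v_y$ is $O(N^{-c})$.

To determine the sign, replace $(p_x,q_y)$ by $(-p_x,-q_y)$. This changes $F$ by

$$2\Big\langle p_x,\sum_{y'\ne y}B_{xy'}q_{y'}\Big\rangle+2\Big\langle q_y,\sum_{x'\ne x}B_{x'y}p_{x'}\Big\rangle .$$

The first sum is $O(N^{1-c})$, by (6) and (15). The second is $\sigma t_yv_y+O(N^{1-c})$, by the computation leading to (19). Global optimality forces $\langle q_y,v_y\rangle\ge-N^{-c}$. Therefore $q_y=|q_y|v_y+O(N^{-c})$.

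For every $x'\notin H$, we now have

$$O_{x'y}=\frac{|q_y|}\tau\,\gamma z_{x'y}+O(1),$$

and $|q_y|/\tau\to\infty$ uniformly over frozen items, by (21). By Lemma 4(d), all but $o(N)$ contexts give scores above $4\gamma\sqrt L$ to at least $k$ frozen items. By (17) and Lemma 4(a), they give every item outside $H$ a score of at most $3\gamma\sqrt L+o(1)$. Their lists lie in $H$, and Lemma 5 gives NDCG@$k=o(1)$. ∎
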